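\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\mbP}{\mathbb P}
\newcommand{\mbE}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\cF}{\mathcal F}
\newcommand{\cT}{\mathcal T}
\newcommand{\trho}{\tilde\rho}

\title{Adaptivity and Light-Tailed Risk in Non-stationary Bandits:\\ An Optimal Policy Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, which regret tails are achievable in bandit problems with an unknown amount of non-stationarity. The mean rewards may follow any sequence fixed in advance, and regret is measured against the best benchmark with $S$ constant segments. For $K$ arms, we design a single policy whose regret exceeds $O(\sqrt{SKT}\ln^2T)+x$ with probability $\exp(-\Omega(x/\sqrt{KT}))$, for all $T$, $S$ and $x$. This tail rate is optimal even for stationary problems, so adaptivity costs essentially nothing. For contextual bandits with $N$ decision rules, we show that adaptivity has a cost, and we find it. Among policies with regret $B$ in stationary environments, the best achievable $(1-e^{-\psi})$-quantile of the regret is the smaller of $T$ and
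\[
B+\sqrt{SKT\ln N}+\frac{KT}{B}\big(\psi+\min\{\psi,S\}\ln N\big),
\]
up to a factor $O(\ln^2T)$. For each $B$, one policy attains this for all $S$ and $\psi$ together. It follows that not knowing $S$, which is free in expectation, can cost a power of $T$ at high confidence. The policy design extends to linear bandits with time-varying action sets.
\end{abstract}

\section{Introduction}

In a multi-armed bandit (MAB) problem, a decision maker (DM) picks one of $K$ arms in each of $T$ periods and sees the reward of that arm only. Policies are usually ranked by expected regret. \citet{FG21} showed that this ranking hides a danger: policies optimized for it incur a linear regret with a probability that is only polynomially small. \citet{SZZ22} showed that the danger can be removed without changing the worst-case order of the expected regret. Their policy has expected regret $\tilde O(\sqrt{KT})$, and its regret exceeds a large threshold $x$ with probability $\exp(-\Omega(x/\sqrt{KT}))$.

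This guarantee assumes that the unknown parameter never moves. Its authors left two related directions for future work: broader non-stationary settings, and a combination of their design with adversarial methods. Both matter where tail risk matters.
\begin{itemize}
\item In a long clinical trial, the patient population and the disease can change. A treatment that was correctly set aside may become the best one.
\item In trading, the best strategy depends on the market regime. A regime change that goes unnoticed produces exactly the kind of large loss that a tail bound should rule out.
\end{itemize}

A DM in such a setting knows neither how much change there will be nor the confidence level at which the outcome will be judged. The near-optimal high-probability guarantees that we know of need one of the two as an input. We therefore ask: \textbf{\emph{Can one policy be optimal for every amount of non-stationarity and at every confidence level? If it cannot, which regret tails are achievable?}}

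\subsection{Our Contributions}

\begin{enumerate}
\item We show that adaptivity and light-tailed risk are compatible in the MAB problem. One any-time policy, whose only input is $K$, has regret $O(\sqrt{SKT}\ln^2T+\sqrt{KT}\ln(1/\delta))$ with probability $1-\delta$, for all $T$, $S$ and $\delta$ (Theorem~\ref{thm:mab}). The costs of change and of confidence add, and the second is no larger than in a stationary problem. The means may move in every period, since $S$ refers only to the benchmark.

\item We show that this fails for contextual bandits. Every policy has a term in its regret quantiles in which the complexity $\ln N$ of the class \emph{multiplies} $\min\{\ln(1/\delta),S\}$ (Theorem~\ref{thm:lower}). The term is invisible in expectation. It implies that no policy is near-optimal for all $S$ at high confidence, even if it is told $\delta$ (Corollary~\ref{cor:price}).

\item We design a one-parameter family of policies that matches the lower bound (Theorem~\ref{thm:upper}). On the class used in the lower bound, every policy is dominated by a member of the family, up to a factor $O(\ln^2T)$ (Corollary~\ref{cor:pareto}). The design uses short random experiments, and raises the exploration rate only after these experiments have earned enough to pay for the increase.

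\item We extend the guarantee to environments that react to the DM (Corollary~\ref{cor:reactive}) and to non-stationary linear bandits with time-varying action sets (Theorem~\ref{thm:linear}).
\end{enumerate}

\subsection{Related Work}

The polynomial concentration of the regret of standard policies was observed by \citet{AMS09} and analyzed sharply by \citet{FG21}. \citet{SZZ22,SZZ23} found the trade-off between expectation and tail risk. \citet{LO26} obtained the bound $O(\sqrt{KT}\ln(1/\delta))$ for all $\delta$, answering a question in Section 17.1 of \citet{LS20}, and also treated reinforcement learning. In all of these works the unknown parameter is constant over time.

When the amount of change is known, near-optimal policies are given by \citet{ACFS02}, \citet{GM11} and \citet{BGZ14}. The closest result to Theorem~\ref{thm:mab} is the tracking bound of \citet{Neu15}. It holds for all $\delta$ at once, but the policy is tuned to $S$.

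When the amount of change is unknown, \citet{AGO19} and \citet{CLLW19} obtained the optimal order for multi-armed and contextual bandits, and \citet{WL21} gave a general reduction. \citet{SK22} and \citet{AGL23} count only changes that affect which arm is best. In this line of work, bounds hold either in expectation or at a confidence level given to the policy, with $\ln(1/\delta)$ multiplying the term that grows with $S$.

Adapting to the number of segments of the \emph{benchmark}, for arbitrary rewards, is harder. The question goes back to \citet{ACFS02}. \citet{MZ21} showed that the rate $\sqrt{SKT}$ cannot be attained for all $S$ against an adversary who reacts to the DM. \citet{QW26} obtained optimal static and dynamic regret together for deterministic losses fixed in advance, and \citet{RJCV26} treated unconstrained linear bandits. Integrating Theorem~\ref{thm:mab} gives expected regret $\tilde O(\sqrt{SKT})$ for all $S$ on every fixed sequence. We claim no priority for that consequence; our subject is the regret distribution.

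Several of our ingredients are borrowed. The basic update is exponential weights with a variance bonus \citep{ACFS02,BDH08,BLLRS11}, combined with fixed share \citep{HW98}. The detection statistic has the form of \citet{Shi63} and \citet{Rob66}. Random exploration at many scales comes from \citet{AGO19} and \citet{CLLW19}. Paying for exploration with negative regret is an idea of \citet{QW26}. Hiding a change in a window where the policy explores little is the argument of \citet{GM11} and \citet{MZ21}. What we add is the control of the whole tail, through the ladder of experiments analyzed in Lemmas~\ref{lem:cover}--\ref{lem:count}, and the product term in the lower bound.

\subsection{Organization and Notation}

Section~\ref{sec:setup} describes the model. Section~\ref{sec:mab} treats the MAB problem. Section~\ref{sec:general} gives the lower bound, the policy design and the matching upper bound. Section~\ref{sec:linear} treats linear bandits, and Section~\ref{sec:conclusion} concludes. Proofs are in the appendix.

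We write $a\wedge b=\min\{a,b\}$, $a\vee b=\max\{a,b\}$, $a_+=a\vee0$ and $[n]=\{1,\dots,n\}$. The pseudo-inverse of a matrix $\Gamma$ is $\Gamma^+$. The letter $C$ denotes a positive absolute constant that may change from line to line, and $\tilde O(\cdot)$ hides logarithmic factors.

\section{The Setup}\label{sec:setup}

Fix $T\ge3$, $N\ge2$ and $d\ge1$. In period $t$, each of $N$ experts proposes an action $x_t(i)\in\mathbb R^d$. The DM sees the proposals, chooses an expert $i_t$, plays $a_t=x_t(i_t)$ and receives
\[
r_t=\theta_t^\top a_t+\epsilon_{t,i_t}.
\]
The vectors $\theta_t$ are unknown and satisfy $|\theta_t^\top x_t(i)|\le1$. The noise vectors $(\epsilon_{t,i})_{i\in[N]}$ are independent over $t$ and independent of the DM's randomization. Each coordinate is $1$-subGaussian: $\mbE e^{\lambda\epsilon_{t,i}}\le e^{\lambda^2/2}$ for all $\lambda$.

The sequence $(\theta_t,x_t)_{t\le T}$ is arbitrary. Except in Section~\ref{ssec:reactive}, it does not depend on the DM's actions. It may be random, in which case the assumptions and our upper bounds apply conditionally on it. Two special cases are of main interest.
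\begin{enumerate}
\item \emph{Multi-armed bandit.} Here $N=d=K$, $x_t(i)$ is the $i$th unit vector, and $\theta_t$ lists the mean rewards.
\item \emph{Contextual bandit.} Here $d=K$ and each expert is a rule $f_i$ that maps contexts to arms. The proposal $x_t(i)$ is the unit vector of the arm that $f_i$ selects at the current context, and $\theta_t$ lists the mean rewards at that context.
\end{enumerate}

A \emph{benchmark} is a sequence $u\in[N]^T$. It has at most $S$ \emph{segments} if it changes value at most $S-1$ times. The pseudo regret is
\[
R(u)=\sum_{t=1}^T\theta_t^\top\big(x_t(u_t)-a_t\big),\qquad R_S=\max\{R(u):u\text{ has at most $S$ segments}\}.
\]
The empirical regret is $R_S-\sum_t\epsilon_{t,i_t}$. It exceeds $R_S$ by more than $\sqrt{2T\psi}$ with probability at most $e^{-\psi}$. All our upper bounds absorb this term, so we discuss only $R_S$.

\subsection{Adaptivity, Light-tailed Risk, Regret Quantiles}

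\noindent\textbf{1. Adaptivity.} A policy is adaptive if it does not take $S$ as an input and has $\mbE R_S=\tilde O(\sqrt{SdT\ln N})$ for every $S$.

\smallskip\noindent\textbf{2. Light-tailed risk.} We write a failure probability as $\delta=e^{-\psi}$. We seek bounds on $R_S$ that hold with probability $1-e^{-\psi}$ for every $\psi$, under one policy, and grow at most linearly in $\psi$. A coefficient $\tilde O(\sqrt T)$ in front of $\psi$ makes a policy light-tailed in the sense of \citet{SZZ22}.

\smallskip\noindent\textbf{3. Regret quantiles.} A contextual environment is \emph{$S$-stationary} if $[T]$ splits into at most $S$ intervals, on each of which the pairs (context, reward vector) are i.i.d. For a policy $\pi$ and a given class of rules, $Q^\pi(S,\psi)$ is the smallest $x$ such that
\[
\mbP(R_S>x)\le e^{-\psi}\quad\text{in every $S$-stationary environment.}
\]
It is nondecreasing in both arguments. Our lower bound uses only these environments, while our upper bounds hold in all environments.

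\section{The Basic Case: Multi-armed Bandit}\label{sec:mab}

Our first result says that adaptivity permits light-tailed risk.

\begin{theorem}\label{thm:mab}
For the $K$-armed bandit problem, there is a policy whose only input is $K$ with the following property. For every sequence of mean rewards, every $T\ge3$, every $S\ge1$ and every $x>0$,
\[
\mbP\Big(R_S>C\sqrt{SKT}\,\ln^2T+x\Big)\le\exp\Big(-\frac{x}{C\sqrt{KT}}\Big).
\]
\end{theorem}

The policy is a special case of the design in Section~\ref{ssec:design}.

\medskip\noindent\textbf{Remarks.}
\begin{enumerate}
\item Both terms are optimal up to logarithmic factors. For $S\le T/K$, an expected regret of order $\sqrt{SKT}$ is unavoidable even when $S$ is known, by the lower bound of \citet{ACFS02} applied to $S$ blocks. The tail rate cannot be improved by any policy with expected regret $\tilde O(\sqrt{KT})$, even in stationary environments \citep[Theorem 17.1]{LS20}.

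\item Gradual drift is covered. The dynamic regret is $R_T$, the regret against the best arm of each period. Let $V=\sum_t\|\theta_{t+1}-\theta_t\|_\infty$. Cut $[T]$ into at most $S$ blocks of length at most $\lceil T/S\rceil$, and hold in each block the arm that is best at its start. This shows $R_T\le R_S+2VT/S$. Taking $S=1\vee\lceil(V^2T/K)^{1/3}\rceil$ gives, without knowledge of $V$,
\[
\mbP\Big(R_T>C\big((KV)^{1/3}T^{2/3}+\sqrt{KT}\big)\ln^2T+x\Big)\le\exp\Big(-\frac{x}{C\sqrt{KT}}\Big).
\]

\item The noise level need not be known. Suppose that $T$ is known and the noise is $\sigma$-subGaussian. Truncate each reward at $\pm(1+\ln T)$ and divide by $1+\ln T$. The result is again a $K$-armed environment of our kind. Truncation moves each mean by at most $2\sigma^2\exp(-\ln^2T/(2\sigma^2))$. So the theorem survives with one more factor $\ln T$ in both terms and an additive constant that depends only on $\sigma$.
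\end{enumerate}

\section{The General Case: Contextual Bandit}\label{sec:general}

In a stationary contextual problem, a policy with typical regret $B\ge\sqrt{KT\ln N}$ can have quantiles of order $B+KT\psi/B$ \citep[cf.][]{Neu15}. Theorem~\ref{thm:mab} suggests that non-stationarity should only add $\sqrt{SKT\ln N}$. We first show that this is false, and then give a policy with the correct quantiles.

\subsection{Adaptivity Causes a Heavier Tail}

\begin{theorem}\label{thm:lower}
Let $K\ge3$, $T\ge K\vee100$ and $N\ge(6K\ln(2T))^4$. There is a class of $N$ rules with the following property. Let $\pi$ be any policy and put $B=Q^\pi(1,2)\vee\sqrt{KT\ln N}$. Then for all $S\ge3$ and $\psi\ge4$,
\begin{equation}\label{eq:frontier}
Q^\pi(S,\psi)\ge\frac1C\min\Big\{T,\ B+\sqrt{SKT\ln N}+\frac{KT}{B}\big(\psi+(\psi\wedge S)\ln N\big)\Big\}.
\end{equation}
\end{theorem}

The new term is the one containing $(\psi\wedge S)\ln N$. In the class that we construct, a change cannot be noticed with fewer than about $K\ln N$ exploratory pulls. A policy with stationary regret $B$ can afford that many pulls in only about $B/(K\ln N)$ places. So a change lasting about $KT\ln N/B$ periods is missed with constant probability, and $m$ such changes are all missed with probability $e^{-O(m)}$. In a stationary environment, the same loss would have probability $N^{-\Omega(m)}$ under a suitable policy.

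When $S$ and $\psi$ are both known, the quantile
\[
Q_0(S,\psi)=\sqrt{KT(S\ln N+\psi)}
\]
is attainable up to a factor $O(\ln^2T)$; this follows from Theorem~\ref{thm:upper} below. It cannot be attained for two values of $S$ at once.

\begin{corollary}\label{cor:price}
In the setting of Theorem~\ref{thm:lower}, let $H=\lceil\ln N\rceil$ and assume $KH^3\le T$. If $A\ge1$ and a policy has $Q^\pi(S,H)\le A\,Q_0(S,H)$ for both $S=1$ and $S=H$, then $A\ge H^{1/4}/C$.
\end{corollary}

The confidence level here is fixed and may be given to the policy. The factor $H^{1/4}$ can be as large as $(T/K)^{1/12}$.

\subsection{The Policy Design}\label{ssec:design}

We work in the general model of Section~\ref{sec:setup}. The building block is one step of exponential weights. It uses the theorem of \citet{KW60}: for finitely many vectors $z(i)\in\mathbb R^d$, there is a probability vector $\nu$ such that $\Gamma_\nu=\sum_i\nu(i)z(i)z(i)^\top$ has range equal to their span and $z(i)^\top\Gamma_\nu^+z(i)\le d$ for all $i$.

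\medskip\hrule\smallskip
\noindent\textbf{Algorithm 1} $\mathrm{Step}(\eta,z,w)$, for a rate $\eta$, vectors $z(i)$ and a probability vector $w$
\smallskip\hrule
\begin{enumerate}
\item With $\nu$ as above, set $p=(1-\eta d)w+\eta d\,\nu$ and draw $I\sim p$.
\item Set $\Gamma=\sum_ip(i)z(i)z(i)^\top$ and $v(i)=z(i)^\top\Gamma^+z(i)$. Given a response $Y$, compute
\[
g(i)=z(i)^\top\Gamma^+z(I)\,Y+6\eta\,v(i),\qquad M=\frac1\eta\ln\sum_iw(i)e^{\eta g(i)}.
\]
\end{enumerate}
\hrule\medskip

The bonus $6\eta v(i)$ is proportional to a variance and not to its square root. The bonus of \citet{SZZ22} has the same shape.

Let $D=\lceil\ln(NT)\rceil$. The policy has one parameter $B\ge\sqrt{dTD}$. If $B>T/100$, it plays arbitrarily. Otherwise define, for $j\ge0$,
\begin{equation}\label{eq:params}
\eta_j=\frac{2^{-j}}{100d},\qquad c_j=\frac D{\eta_j},\qquad b_j=\eta_jdT,\qquad L_j=200\cdot4^jJdD,
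\end{equation}
where $J$ is the number of indices $j\ge0$ with $b_j\ge B$. At rate $\eta_j$, learning a new expert costs about $c_j$, and exploring for the whole horizon costs about $b_j$.

The policy consists of a \emph{tracker}, which supplies a default action, and $J$ \emph{scouts}, numbered $0,\dots,J-1$, which try to beat it. A scout is asleep unless it has been woken. Waking scout $j$ at time $s$ keeps it awake in periods $s,\dots,s+L_j-1$.

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 2} Tracker with Self-financing Scouts
\smallskip\hrule\smallskip
\noindent Run epochs $k=J-1,J-2,\dots,0$, in this order, until period $T$.

\smallskip\noindent\emph{At the start of epoch $k$:}
\begin{itemize}
\item Let the tracker's weights $w$ be uniform on $[N]$, and set the earnings $W=0$.
\item Put every scout $j$ to sleep, with odds $O_j(0)=1$ and $O_j(i)=0$ for $i\in[N]$.
\item For each $j$, cut $\{1,2,\dots\}$ into blocks of $c_j/(\eta_kd)$ periods. Independently in each block, place one \emph{ticket} at a uniformly random period. A ticket that falls in the epoch wakes scout $j$ at that period.
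\end{itemize}
\noindent\emph{In each period $t$ of epoch $k$:}
\begin{enumerate}
\item The tracker draws $I$ as in line 1 of $\mathrm{Step}(\eta_k,x_t,w)$. The default action is $\bar a_t=x_t(I)$. An independent fair coin makes $t$ a \emph{training} period or a \emph{test} period.
\item In a training period, play $\bar a_t$, complete the tracker's step with $Y=r_t$, and set
\[
w(i)\gets\Big(1-\frac1T\Big)w(i)e^{\eta_k(g(i)-M)}+\frac1{NT}.
\]
\item In a test period, draw a scout $j$ uniformly. If it is asleep, play $\bar a_t$. Otherwise it \emph{moves}:
\begin{enumerate}
\item Add $1/(NT)$ to $O_j(i)$ for each $i\in[N]$. Put $x_t(0)=\bar a_t$ and $z(i)=(x_t(i)-\bar a_t)/2$ for $0\le i\le N$.
\item Draw $I$ as in $\mathrm{Step}\big(\eta_j,z,O_j/\sum_{i=0}^NO_j(i)\big)$. With probability $1/2$, play $x_t(I)$ and take $Y=r_t$. Otherwise play $\bar a_t$ and take $Y=-r_t$.
\item Complete the step and multiply each $O_j(i)$ by $e^{\eta_jg(i)}$. Note that $g(0)=0$.
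\item If $\sum_{i=0}^NO_j(i)\ge e^D$, raise an \emph{alarm}: reset $O_j(i)=0$ for $i\in[N]$, add $c_j$ to $W$, and wake scout $j+1$ (if it exists) at time $t+1$.
\end{enumerate}
\item If $k\ge1$ and $W\ge200Jb_k$, end the epoch.
\end{enumerate}
\hrule\medskip

The block lengths and the $L_j$ are integers. For $K$ arms, the nonzero vectors in each step are linearly independent. Then $\nu$ can be taken uniform on them, and a period takes $O(K)$ arithmetic operations apart from drawing tickets and starting epochs.

\subsection{The Optimal Regret Tail}

\begin{theorem}\label{thm:upper}
Let $B\ge\sqrt{dTD}$. For every environment, every $S\ge1$ and every $\psi\ge1$, Algorithm 2 satisfies, with probability at least $1-e^{-\psi}$,
\[
R_S\le C\Big(B\ln T+(\ln T)^{3/2}\sqrt{SdTD}+\frac{dT}{B}\big(\psi+(\psi\wedge S)D\big)\Big).
\]
\end{theorem}

\begin{corollary}\label{cor:pareto}
In the setting of Theorem~\ref{thm:lower}, let $\pi$ be any policy. There is a value of the parameter for which the policy $\pi'$ of Algorithm 2 satisfies
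\[
Q^{\pi'}(S,\psi)\le C\ln^2T\cdot Q^\pi(S,\psi)\qquad\text{for all }S\ge3,\ \psi\ge4.
\]
\end{corollary}

\noindent\textbf{Proof Idea.} The regret equals the regret of the default actions minus the profit that the scouts make over them. The proof of Theorem~\ref{thm:upper} has three parts.
\begin{enumerate}
\item \emph{Exploration is paid in advance.} An alarm of scout $j$ certifies a profit of $c_j$, while waking scout $j+1$ costs at most $2c_j/5$. So alarms make money. When an epoch ends, its profit covers all exploration in the next epoch. Only the first epoch is not paid for, and it costs $O(B\ln T)$.

\item \emph{Regret creates chances for profit.} Fix a scout $m$ with $c_m\approx\sqrt{dTD/S}$. Call a ticket good if the tracker's subsequent regret grows fast enough to carry an alarm up the ladder of scouts to scout $m$. A deterministic covering lemma shows that, however the regret is spread over time, each $O(c_k)$ of it creates one good ticket in expectation. This holds up to a total error $\tilde O(\sqrt{SdTD})$.

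\item \emph{An epoch contains few successes.} The tracker learns only in training periods, so its regret does not depend on the tickets. Hence the chance of missing many good tickets is exponentially small. Epoch $k$ ends after $\tilde O(b_k/c_m)$ alarms of scout $m$. The tracker's regret in it, beyond the exploration already paid for, is thus $\tilde O(c_kb_k/c_m)+O(c_k\psi)$. Since $c_kb_k=dTD$, the first term is $\tilde O(\sqrt{SdTD})$ in every epoch.
\end{enumerate}
For $\psi\ge S$ we skip the last two parts and simply charge the tracker $O(c_k)$ per segment. In this range it matters that each block holds exactly one ticket. With independent tickets, the amount spent on them would itself have too heavy a tail.

\medskip\noindent\textbf{Remarks.}
\begin{enumerate}
\item For $B=\sqrt{KT\ln N}$, the frontier \eqref{eq:frontier} has four regimes before it reaches $T$. In units of $\sqrt{KT\ln N}$, and up to logarithmic factors, they are:
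\[
\begin{array}{c|c|c|c|c}
\text{range of }\psi&[1,\sqrt S]&[\sqrt S,S]&[S,S\ln N]&[S\ln N,\infty)\\\hline
\text{regret quantile}&\sqrt S&\psi&S&\psi/\ln N
\end{array}
\]
The slope in the second regime is $\ln N$ times the stationary slope. The stationary slope returns only in the last regime.
\item Taking $B=\sqrt{dT(SD+\psi)}$ gives the bound for known $S$ and $\psi$ quoted before Corollary~\ref{cor:price}.
\item Theorem~\ref{thm:lower} concerns a worst-case class. Particular classes may allow smaller quantiles.
\end{enumerate}

\subsection{From Fixed to Reactive Environments}\label{ssec:reactive}

A light tail also protects the DM when $(\theta_t,x_t)$ is chosen as a function of the history before period $t$. We keep the noise as before.

\begin{corollary}\label{cor:reactive}
Run Algorithm 2 in a reactive environment.
\begin{enumerate}
\item If the realized sequence $(\theta_t,x_t)_{t\le T}$ always belongs to a fixed list of at most $e^\kappa$ sequences, then with probability at least $1-e^{-\psi}$ the bound of Theorem~\ref{thm:upper} holds with $\psi+\kappa$ in place of $\psi$.
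\item Without any restriction, $R_S\le C\big(B\ln T+(dT/B)(\psi+SD)\big)$ with probability at least $1-e^{-\psi}$.
\end{enumerate}
\end{corollary}

For $K$ arms and $B=D\sqrt{KT}$, the first bound is $\tilde O(\sqrt{KT}(\sqrt S+\kappa+\psi))$. So the rate $\sqrt{SKT}$ withstands about $\sqrt S$ bits of reaction. The second bound is the plateau in the third regime above: at that confidence level, bad luck does as much harm as an adversary who watches the DM.

\section{Extension to Linear Bandits}\label{sec:linear}

In period $t$ the DM now chooses $a_t$ from a compact subset $\mathcal A_t$ of the unit ball of $\mathbb R^d$. The mean reward is $\theta_t^\top a_t$ with $\|\theta_t\|_2\le1$, and the noise is as before. Both sequences are fixed in advance. Up to normalization, this is the linear model of \citet{SZZ22} with a parameter that may change. The dynamic regret is $R=\sum_t(\max_{a\in\mathcal A_t}\theta_t^\top a-\theta_t^\top a_t)$.

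\begin{theorem}\label{thm:linear}
There is a policy, with inputs $d$ and $T$ only, such that the following holds. If $\theta_t$ changes at most $S-1$ times, then for every $\psi\ge1$, with probability at least $1-e^{-\psi}$,
\[
R\le C\Big(d\sqrt{ST}\,\ln^2T+\sqrt T\,\psi+d\sqrt{T\ln T}\,(\psi\wedge S)\Big).
\]
\end{theorem}

The policy uses one expert for each point of a net of the unit ball, so its running time is exponential in $d$. We do not know whether the factor $d$ in the last term is necessary for this class.

\section{Conclusion}\label{sec:conclusion}

We have found, up to logarithmic factors, the optimal trade-off between typical regret, adaptivity to change and tail risk. With $K$ arms, one policy adapts to every amount of change and keeps the tail rate of the stationary problem. With contexts, noticing a change is expensive, and adaptivity makes the tail heavier by an amount that we have determined.

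Several questions remain. We have not optimized the logarithmic factors or the constants, and the policy would need tuning before practical use. For large classes, it would be valuable to attain \eqref{eq:frontier} with an optimization oracle. Finally, our lower bound suggests that for a given class the coefficient of $\psi\wedge S$ is the cost of detecting a change, which can be smaller than the cost of learning it. Linear bandits are the natural first test of this conjecture.

\appendix
\section*{Appendix}

We prove Theorems~\ref{thm:lower} and~\ref{thm:upper} first and then deduce the other results.

\section{Proof of Theorem~\ref{thm:lower}}

Contexts are i.i.d.\ and uniform on a set of size $4T^2$. They are all distinct with probability at least $7/8$. Put $K'=K-1$ and $N'=N-K$. Arm $0$ is \emph{safe} and always pays $5/8$. Arms $1,\dots,K'$ are \emph{risky} and pay Bernoulli rewards under one of the following laws.
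\begin{itemize}
\item Under the null law $P_0$, every risky arm has mean $1/4+1/(2K')\le1/2$. The safe arm is optimal, and a risky pull costs at least $1/8$.
\item Let $f$ map contexts to risky arms. Under $P_f$, at context $x$, arm $f(x)$ has mean $3/4$ and the other risky arms have mean $1/4$. The rule $f$ is optimal, and a safe pull costs $1/8$.
\end{itemize}
Our assumption gives $N'\ge N/2\ge(5K\ln(2T))^4$. Set
\[
n=\Big\lfloor\frac{K'\ln N'}{8}\wedge\frac T{100}\Big\rfloor,\qquad\text{so that}\quad n\ge1\quad\text{and}\quad n\ge\frac{(K\ln N)\wedge T}{C}.
\]

\begin{lemma}\label{lem:hide}
There are rules $f_1,\dots,f_{N'}$ with the following property. For every list of at most $n$ triples $(x_l,a_l,r_l)$ with distinct contexts, risky arms and binary rewards,
\[
\frac1{N'}\sum_{i=1}^{N'}\prod_l\frac{P_{f_i}(r_l\mid x_l,a_l)}{P_0(r_l)}\ge\frac12.
\]
\end{lemma}

\begin{proof}
Draw all values $f_i(x)$ independently and uniformly from $[K']$. Fix a list and let $\Lambda_i$ be the $i$th product. Its factors are independent and have mean $1$. Each numerator has variance at most $1/(4K')$ and each denominator is at least $1/4$. Hence
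\[
\mbE\Lambda_i=1,\qquad\mbE\Lambda_i^2\le(1+4/K')^n\le\sqrt{N'}.
\]
Since $\Lambda_i\ge0$, we have $\mbE e^{-\lambda\Lambda_i}\le\exp(-\lambda+\lambda^2\sqrt{N'}/2)$ for $\lambda>0$. Chernoff's bound with $\lambda=1/(2\sqrt{N'})$ shows that the list fails with probability at most $e^{-\sqrt{N'}/8}$.

There are at most $(8K'T^2+1)^n\le(2T)^{3n}$ lists. Using $\ln N'\le\frac32N'^{1/4}$ and $K\ln(2T)\le N'^{1/4}/5$, we get $3n\ln(2T)\le\frac9{80}\sqrt{N'}<\sqrt{N'}/8$. So with positive probability no list fails.
\end{proof}

The class consists of these rules and the $K$ constant rules. To \emph{plant} an interval of periods means to use the law $P_{f_i}$ in it, with an independent uniform $i$. All other periods use $P_0$. An environment with $m$ planted intervals is $(2m+1)$-stationary. If $2m+1\le S$, then $R_S$ is the regret against the best arm of each period, which is a sum of nonnegative terms.

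Call an interval \emph{quiet} if it contains at most $n$ risky pulls. Lemma~\ref{lem:hide} has the following consequence.
\begin{quote}
$(*)$ Fix $m$ disjoint intervals. Consider a history in which each of them is quiet and has distinct contexts. When they are planted, this history has at least $2^{-m}$ times its probability under $P_0$.
\end{quote}
Write $Q=Q^\pi(S,\psi)$. If a random $S$-stationary environment gives $\mbP(R_S\ge x)>e^{-\psi}$, then one of its realizations does too, and so $Q\ge x$.

\medskip\noindent\emph{1. The term $\sqrt{SKT\ln N}$.} Let
\[
m=\Big\lfloor\frac{S-1}2\Big\rfloor\wedge\Big\lfloor\frac T{100n}\Big\rfloor\ge1,\qquad G=\Big\lfloor\sqrt{\frac T{mn}}\Big\rfloor\ge10,\qquad L=nG.
\]
Take $m$ disjoint blocks, each made of $G$ windows of length $L$. Independently in each block, with probability $1/2$, plant one uniformly chosen window. Condition on everything before a block. We claim that the regret in the block is at least $L/16$ with probability at least $1/16$.

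Suppose first that, under $P_0$, the policy makes at least $L/2$ risky pulls in the block with probability at least $1/4$. The block is unplanted with probability $1/2$, so the claim holds. Otherwise, with $P_0$-probability at least $1/2$, the contexts in the block are distinct and there are fewer than $L/2$ risky pulls. On this event at least half of the windows are quiet. By $(*)$, with probability at least $(1/2)^4$ a window is planted and is quiet. The regret is then at least $(L-n)/8\ge L/16$, which proves the claim.

The number of blocks with regret at least $L/16$ is at most $m$ and has mean at least $m/16$. So it is at least $m/32$ with probability at least $1/32>e^{-4}$. Thus
\begin{equation}\label{eq:low1}
Q\ge\frac{mL}{512}\ge\frac{T\wedge\sqrt{SKT\ln N}}{C}.
\end{equation}

\noindent\emph{2. The term $B$.} By monotonicity $Q\ge Q^\pi(1,2)$. With \eqref{eq:low1}, this gives $Q\ge(T\wedge B)/C$. This proves the theorem if $B>T/100$.

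From now on let $B\le T/100$. Then $Q\ge B/C$. Also $K\ln N\le T/10^4$, so $n\ge K\ln N/C$. By the definition of $B$, in every stationary environment $\mbP(R_1\le B)\ge1-e^{-2}\ge3/4$.

\medskip\noindent\emph{3. The product term.} Let $G=4\lceil4B/n\rceil$, so that $G\le16B/n+4\le T/(5n)$. Take $G$ disjoint windows of length $L=\lfloor T/G\rfloor\ge5n$. Plant a uniformly random set of
\[
m=\Big\lfloor\frac{S-1}2\Big\rfloor\wedge\Big\lfloor\frac\psi3\Big\rfloor\wedge\frac G4\ge1
\]
of them. Under $P_0$, with probability at least $1/2$, the contexts are distinct and there are at most $8B$ risky pulls. For each such history at least $G/2$ windows are quiet. So a random set of $m$ windows is entirely quiet with probability at least $4^{-m}$.

By $(*)$, all planted windows are quiet with probability at least $\frac12\cdot8^{-m}\ge16^{-m}>e^{-\psi}$. In that case $R_S\ge m(L-n)/8\ge mT/(20G)$. Since $m\ge\frac{\psi\wedge S}6\wedge\frac G4$ and $\frac TG\ge\frac T8\wedge\frac{nT}{32B}$, we obtain
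\[
Q\ge\frac1C\Big(T\wedge\frac{KT}B(\psi\wedge S)\ln N\Big).
\]

\noindent\emph{4. The term $KT\psi/B$.} This is the usual stationary argument. Let $\Delta=\frac12\wedge\frac{K'\psi}{16B}$ and use standard Gaussian noise. In environment $\mbP^0$, arm $0$ has mean $\Delta$ and the other arms have mean $0$. Environment $\mbP^a$ differs only in that arm $a$ has mean $2\Delta$.

Let $\ell=2B/(\Delta K')$, and let $E_a$ be the event that arm $a$ is pulled at most $\ell$ times. Under $\mbP^0$, if $R_1\le B$ then $E_a$ holds for at least half of the arms $a\in[K']$. So some $a$ has $\mbP^0(E_a)\ge3/8$.

The event $E_a$ depends on the rewards of arm $a$ only through the first $\lfloor\ell\rfloor$ of them. The likelihood ratio $d\mbP^0/d\mbP^a$ of these rewards has second moment at most $e^{4\Delta^2\ell}\le e^{\psi/2}$ under $\mbP^a$. By the Cauchy--Schwarz inequality,
\[
\mbP^a(E_a)\ge\tfrac9{64}e^{-\psi/2}>e^{-\psi}.
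\]
On $E_a$, the regret under $\mbP^a$ is at least $\Delta(T-\ell)\ge\Delta T-B$. So $Q\ge\Delta T-B$. As $Q\ge B/C$, it follows that $Q\ge\Delta T/C$.

The maximum of the four bounds is at least their average, which gives \eqref{eq:frontier}.\qed

\section{Proof of Theorem~\ref{thm:upper}}

Since $R_S\le2T$, we may assume $B\le T/100$. Write $\eta_*=\eta_{J-1}$ and $c_*=c_{J-1}$. From \eqref{eq:params} and $B^2\ge dTD$, for all $0\le j,k<J$,
\begin{equation}\label{eq:ident}
\begin{gathered}
D\ge2,\qquad J\le\log_2T,\qquad c_kb_k=dTD,\qquad L_j=\frac{Jc_j^2}{50dD},\\
\frac1{\eta_*}\le\frac{dT}B,\qquad c_j\le c_*\le\frac{dTD}B\le B\le b_k,\qquad b_{J-1}<2B.
\end{gathered}
\end{equation}
Let $\cF_{t-1}$ contain everything before period $t$, together with the tickets of the epoch that contains $t$.

Call an adapted sequence $(Z_t)$ \emph{$\lambda$-fair} if $\mbE[e^{\lambda Z_t}\mid\cF_{t-1}]\le1$ for all $t$. By Jensen's inequality it is then $\lambda'$-fair for $0<\lambda'\le\lambda$. By convexity, a sum of three $\lambda$-fair sequences is $(\lambda/3)$-fair. If $s-1$ is a stopping time, Ville's inequality gives
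\begin{equation}\label{eq:ville}
\mbP\Big(\exists t\ge s:\ Z_s+\dots+Z_t>y/\lambda\ \Big|\ \cF_{s-1}\Big)\le e^{-y}.
\end{equation}
For a set $P$ of periods we write $Z(P)=\sum_{t\in P}Z_t$, and likewise for other sequences.

\subsection{One Step}

\begin{lemma}\label{lem:step}
Consider $\mathrm{Step}(\eta,z,w)$ with $\eta\le1/(100d)$. Let $\mu(i)=\theta^\top z(i)\in[-1,1]$ and $\mu(p)=\sum_ip(i)\mu(i)$. Suppose that $\mbE[e^{\lambda Y}\mid I]\le e^{\lambda\mu(I)+\lambda^2}$ for all $\lambda$. Then for every $i$,
\[
\mbE e^{\eta(\mu(i)-g(i))}\le1\qquad\text{and}\qquad\mbE e^{\eta(M-\mu(p)-20\eta d)}\le1.
\]
\end{lemma}

\begin{proof}
Since $\Gamma\succeq\eta d\,\Gamma_\nu$, we have $v(i)\le1/\eta$. Since $\sum_ip(i)v(i)=\operatorname{rank}\Gamma\le d$, we have $\sum_iw(i)v(i)\le d/0.99$.

The inequality $e^y\le1+y+1.1y^2$ holds for $y\le2$. It gives $\mbE[e^{\lambda Y}\mid I]\le1+\lambda\mu(I)+6\lambda^2$ for $|\lambda|\le1$. Put $X=z(i)^\top\Gamma^+z(I)$. Then $|X|\le\sqrt{v(i)v(I)}\le1/\eta$, $\mbE[X\mu(I)]=\mu(i)$ and $\mbE X^2=v(i)$. Taking $\lambda=\pm\eta X$ yields
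\[
\mbE e^{\pm\eta XY}\le\exp\big(\pm\eta\mu(i)+6\eta^2v(i)\big).
\]
The minus sign gives the first claim.

The plus sign gives $\mbE e^{\eta g(i)}\le e^{y_i}$ with $y_i=\eta\mu(i)+12\eta^2v(i)\le13\eta<1$. Now $e^{y_i}\le1+y_i+y_i^2$ and $y_i^2\le2\eta^2+288\eta^4v(i)^2\le2\eta^2+3\eta^2v(i)$. Therefore
\[
\mbE e^{\eta M}\le1+\eta\mu(w)+2\eta^2+15\eta^2d/0.99\le\exp\big(\eta\mu(w)+18\eta^2d\big).
\]
Finally $\mu(w)\le\mu(p)+2\eta d$.
\end{proof}

The lemma applies to the tracker, where $Y=r_t$. It also applies to a scout. Given $I$, a scout's response has mean $\theta_t^\top(x_t(I)-\bar a_t)/2=\mu(I)$. It is the sum of a variable in $[-1,1]$ and a conditionally $1$-subGaussian noise, so Hoeffding's lemma gives the hypothesis.

\subsection{The Scouts Pay for Exploration}

Fix a benchmark $u$ with at most $S$ segments and $R(u)=R_S$. It can be chosen non-random, since the maximizer does not depend on the DM's actions. Define
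\[
\rho_t=\theta_t^\top(x_t(u_t)-\bar a_t),\qquad\trho_t=\rho_t\one\{t\text{ is a test period}\},\qquad\phi_t=\theta_t^\top(a_t-\bar a_t).
\]
All three lie in $[-2,2]$, and $R(u)=\sum_t(\rho_t-\phi_t)$. Below, $\sum_k$ runs over the epochs that are started. Define the tracker's excess regret
\[
\mathcal E=\sum_{t=1}^T\trho_t-22\sum_kb_k.
\]

\begin{lemma}\label{lem:ledger}
With probability at least $1-2e^{-\psi}$, we have $R(u)\le2\mathcal E+C(JB+dT\psi/B)$.
\end{lemma}

\begin{proof}
If scout $j$ moves in period $t$, let $M_t'$ and $\mu_t'$ be the values $M$ and $\mu(p)$ of its step, and let $\omega_t=20\eta_jd$. If no scout moves, set all three to $0$. Let
\[
\bar\omega_t=\mbE[\omega_t\mid\cF_{t-1}]=\sum_{j\text{ awake at }t}10\eta_jd/J.
\]
Then
\begin{equation}\label{eq:decomp}
R(u)=2\sum_t\trho_t-\sum_t(M_t'-\bar\omega_t)+\sum_t(M_t'-\mu_t'-\omega_t)+\sum_t\xi_t,
\end{equation}
where $\xi_t=(\rho_t-2\trho_t)+(\mu_t'-\phi_t)+(\omega_t-\bar\omega_t)$.

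By Lemma~\ref{lem:step}, the terms of the third sum are $\eta_*$-fair. The $\xi_t$ are martingale differences with $|\xi_t|\le6$. By \eqref{eq:ville} and Azuma's inequality, with probability at least $1-2e^{-\psi}$ the last two sums add up to at most
\[
\psi/\eta_*+6\sqrt{2T\psi}\le C(B+dT\psi/B).
\]

We bound the second sum on every sample path. Fix an epoch $k$ and let $A_j$ be the number of alarms of scout $j$ in it, with $A_{-1}=0$. Consider $\ln\sum_{i=0}^NO_j(i)$, which starts at $0$ and is never negative. In a move, line 3(a) raises it by at most $1/T$, line 3(c) changes it by $\eta_jM_t'$, and an alarm lowers it by at least $D$. So the values $M_t'$ over the moves of scout $j$ add up to at least
\[
c_jA_j-1/\eta_j\ge c_jA_j-c_j/2.
\]
Scout $j$ is woken at most $b_k/c_j+1$ times by tickets and at most $A_{j-1}$ times by alarms. Each waking contributes at most $10\eta_jdL_j/J=c_j/5$ to $\sum_t\bar\omega_t$. Since $c_j=2c_{j-1}$ and $c_j\le b_k$, scout $j$ contributes at least
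\[
c_jA_j-\tfrac25c_{j-1}A_{j-1}-b_k
\]
to $\sum_t(M_t'-\bar\omega_t)$. Summing over $j$, the epoch contributes at least $W_k/2-Jb_k$, where $W_k=\sum_jc_jA_j$ is its final earnings.

The first two terms of \eqref{eq:decomp} are therefore at most $2\mathcal E+\sum_k(45Jb_k-W_k/2)$. If epoch $k-1$ is started, then $W_k/2\ge100Jb_k\ge45Jb_{k-1}$. So the last sum is at most $45Jb_{J-1}\le90JB$.
\end{proof}

\subsection{The Tracker}

\begin{lemma}\label{lem:tracker}
There is a sequence $(Z_t)$ that is $(\eta_k/3)$-fair during epoch $k$ and has the following property. For every interval $P$ inside epoch $k$ on which $u$ is constant,
\[
\trho(P)\le2c_k+22\eta_kd\,|P|+Z(P).
\]
\end{lemma}

\begin{proof}
Write $\eta=\eta_k$, and let $\chi_t$ indicate a training period. Let $\mu_t$, $p_t$, $g_t$ and $M_t$ refer to the tracker's step. Define $Z_t$ as the sum of
\[
\trho_t-\chi_t\big(\mu_t(u_t)-\mu_t(p_t)\big)-2\eta,\qquad\chi_t\big(\mu_t(u_t)-g_t(u_t)\big),\qquad\chi_t\big(M_t-\mu_t(p_t)-20\eta d\big).
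\]
The first term is $\eta$-fair by Hoeffding's lemma: without the $-2\eta$ it has conditional mean zero and lies in $[-2,2]$. The other two are $\eta$-fair by Lemma~\ref{lem:step}. By construction,
\[
\trho_t\le\chi_t\big(g_t(u_t)-M_t\big)+22\eta d+Z_t.
\]
Each weight $w(i)$ stays in $[1/(NT),1]$. A training period multiplies it by at least $(1-1/T)e^{\eta(g_t(i)-M_t)}$. Hence $\eta\sum_{t\in P}\chi_t(g_t(u_t)-M_t)\le D+2\le2D$.
\end{proof}

Each epoch meets at most $S$ segments, and $\sum_kc_k\le2c_*$. So Lemma~\ref{lem:tracker} and \eqref{eq:ville} give, with probability at least $1-e^{-\psi}$,
\begin{equation}\label{eq:first}
\mathcal E\le4Sc_*+3\psi/\eta_*\le C\frac{dT}B(SD+\psi).
\end{equation}
For a given $u$, Lemma~\ref{lem:ledger} and \eqref{eq:first} use only that $(\theta_t,x_t)$ is $\cF_{t-1}$-measurable. The rest of the proof uses that the environment is fixed.

\subsection{The Ladder of Scouts}

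Fix $m\in\{0,\dots,J-1\}$. Cut the segments of $u$ into at most $S+T/L_m$ intervals of length at most $L_m$. We call these intervals \emph{pieces}.

Suppose that epoch $k$ starts in period $t_0$, and condition on everything before it starts. For the analysis, let the epoch run until $T$ without stopping. The true epoch is an initial part of this run, and Lemma~\ref{lem:tracker} holds for the whole run.

Let $\cT$ be the $\sigma$-field generated by the coins, the tracker's draws and the rewards of the training periods in $[t_0,T]$. The tracker uses nothing else. So all $\bar a_t$ and $\trho_t$ are $\cT$-measurable. Given $\cT$, the tickets, the scouts' randomization and the noise of the test periods keep their original independent laws.

Consider a piece $P\subseteq[t_0,T]$. For $s\in P$ and $0\le l\le m$, call $(s,l)$ \emph{fast} if
\[
\trho([s,t])\ge16Jc_l\quad\text{for some }t\in P\text{ with }s\le t<s+L_l.
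\]
Let $\ell(s)$ be the smallest $j\in\{0,\dots,m+1\}$ such that $(s,l)$ is fast for all $l$ with $j\le l\le m$. A ticket of scout $j$ at period $s\in P$ is \emph{good} if $j=\ell(s)\le m$. Given $\cT$, the expected number of good tickets in $P$ is
\[
h_P=\sum_{s\in P:\ \ell(s)\le m}\frac{\eta_kd}{c_{\ell(s)}}.
\]

\begin{lemma}\label{lem:cover}
On every sample path, $\trho(P)\le3200\,c_kh_P+32Jc_m$.
\end{lemma}

\begin{proof}
For $s,t\in P$ with $s\le t<s+L_{\ell(s)}/4$, we have
\begin{equation}\label{eq:slow}
\trho([s,t])\le8Jc_{\ell(s)}.
\end{equation}
If $\ell(s)\ge1$, this holds because $(s,\ell(s)-1)$ is not fast. If $\ell(s)=0$, it holds because $2\cdot L_0/4=Jc_0$.

We walk through $P$, starting from its first period. At position $s$, let $\Lambda=L_{\ell(s)}/4$, and take the first of the following steps that applies.
\begin{itemize}
\item \emph{Final step.} If $s+\Lambda\notin P$, cover the rest of $P$ and stop.
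\item \emph{Climb.} If some $s'\in(s,s+\Lambda]$ has $\ell(s')>\ell(s)$, cover $[s,s')$ and go to $s'$.
\item \emph{Flat step.} Otherwise cover $[s,s+\Lambda)$ and go to $s+\Lambda$.
\end{itemize}
By \eqref{eq:slow}, a step from $s$ covers regret at most $8Jc_{\ell(s)}$. Group each flat or final step with the run of climbs just before it. Levels increase strictly within a group, so the values $c_{\ell(s)}$ in it add up to at most twice the last one. The final step has $c_{\ell(s)}\le2c_m$. Thus
\[
\trho(P)\le16J\sum_{\text{flat steps}}c_{\ell(s)}+32Jc_m.
\]
A flat step has $\ell(s)\le m$, because $|P|\le L_m=L_{m+1}/4$. All $s'\in(s,s+\Lambda]$ then have $\ell(s')\le\ell(s)$. These periods contribute at least
\[
\frac{\Lambda\eta_kd}{c_{\ell(s)}}=\frac{Jc_{\ell(s)}}{200\,c_k}
\]
to $h_P$. Different flat steps use disjoint periods, and the lemma follows.
\end{proof}

Let $H_P$ indicate that $P$ contains a good ticket. Let $F_P$ indicate that scout $m$ raises an alarm in $P$.

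\begin{lemma}\label{lem:ladder}
Given $\cT$, all tickets, and the history before $P$, we have $F_P=1$ with probability at least $H_P/2$.
\end{lemma}

\begin{proof}
We add $\cT$ to the filtration. Let $i$ be the value of $u$ on $P$. For a scout $l$ and $t\in P$, put
\[
U_t=\one\{l\text{ is awake at }t\}\Big(\frac{\trho_t}{2J}-\frac{\eta_l}J\Big)-\one\{l\text{ moves at }t\}\,g_t(i),
\]
where $g_t$ is computed by scout $l$. In a test period, an awake scout moves with probability $1/J$, and then $\mu(i)=\rho_t/2$. By Lemma~\ref{lem:step}, the conditional mean of $\exp(-\eta_l\one\{l\text{ moves}\}g_t(i))$ is at most
\[
1+\frac{e^{-\eta_l\rho_t/2}-1}{J}\le\exp\Big(-\frac{\eta_l\rho_t}{2J}+\frac{\eta_l^2}{J}\Big).
\]
In all other cases $U_t\le0$. So $(U_t)$ is $\eta_l$-fair.

Suppose that scout $l$ is woken at time $s'\in P$, where $s'-1$ is a stopping time. We claim that, except with probability $e^{-D}$, the following holds.
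\begin{quote}
$(\dagger)$ If $t\in P$, $s'\le t<s'+L_l$ and $\trho([s',t])\ge7Jc_l$, then scout $l$ raises an alarm in $[s',t]$.
\end{quote}
By \eqref{eq:ville}, except with probability $e^{-D}$ we have $U([s',t])\le c_l$ for all such $t$. Also $\eta_lL_l/J\le c_l/50$. So the values $g(i)$ over the scout's moves in $[s',t]$ add up to at least $(\frac72-\frac1{50}-1)c_l>2c_l$. After line 3(a) of the first of these moves, $O_l(i)\ge e^{-D}$. If there were no alarm, $O_l(i)$ would exceed $e^{-D}e^{2D}=e^D$ in the last of them, which forces an alarm. This proves the claim.

Now let $H_P=1$, and let the first good ticket in $P$ be at period $s$, for scout $j$. For $j\le l\le m$, let $t_l$ be the first $t\ge s$ with $\trho([s,t])\ge16Jc_l$. Since $(s,l)$ is fast, $t_l\in P$ and $t_l<s+L_l$. We show by induction that scout $l$ raises an alarm at a time $\tau_l\in[s,t_l]$.

For $l=j$, apply $(\dagger)$ with $s'=s$, and let $\tau_j$ be the first alarm of scout $j$ from $s$ on. Next suppose $l<m$ and $\tau_l\le t_l$. Increments are at most $2$, so $\trho([s,t])\le16Jc_l+2$ for all $t\in[s,t_l]$. Hence $t_{l+1}>\tau_l$ and
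\[
\trho([\tau_l+1,t_{l+1}])\ge16Jc_{l+1}-16Jc_l-2\ge7Jc_{l+1}.
\]
The alarm wakes scout $l+1$ at $s'=\tau_l+1$, and $t_{l+1}<s'+L_{l+1}$. By $(\dagger)$, its first alarm from $s'$ on occurs at a time $\tau_{l+1}\le t_{l+1}$.

We used $(\dagger)$ at most $J$ times, so the total failure probability is at most $Je^{-D}\le1/2$.
\end{proof}

Let $P_1,P_2,\dots$ be the pieces contained in $[t_0,T]$, in order.

\begin{lemma}\label{lem:count}
For $y>0$, with probability at least $1-Te^{-y}$,
\[
\sum_{r\le n}(1\wedge h_{P_r})\le8\Big(\sum_{r\le n}F_{P_r}+y\Big)\qquad\text{for all }n.
\]
\end{lemma}

\begin{proof}
Fix $n$; all sums and products are over $r\le n$. Since $1-\frac12(1-e^{-1})\le\frac34$, Lemma~\ref{lem:ladder} and successive conditioning give
\[
\mbE\big[e^{-\sum F_{P_r}}\mid\cT,\text{ tickets}\big]\le(3/4)^{\sum H_{P_r}}.
\]
Mark each of the $n$ pieces independently with probability $1/4$. The right side is the probability, over the marks, that no marked piece contains a good ticket.

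Now fix $\cT$ and the marks. The tickets are independent. Each is good and lies in a marked piece with some probability, and these probabilities add up to the sum of $h_P$ over the marked pieces. So none of them does with probability at most $\exp(-\sum_{P\text{ marked}}h_P)$. Averaging over the marks and using $1-e^{-h}\ge(1\wedge h)/2$,
\[
\mbE\big[e^{-\sum F_{P_r}}\mid\cT\big]\le\prod\Big(1-\frac{1-e^{-h_{P_r}}}4\Big)\le\exp\Big(-\frac18\sum(1\wedge h_{P_r})\Big).
\]
Markov's inequality and a union bound over $n\le T$ finish the proof.
\end{proof}

\subsection{Completing the Proof}

Put $y=\psi+2\ln T$, and keep $k$ and $t_0$ as above. We need two bounds on the sequence $(Z_t)$ of Lemma~\ref{lem:tracker}. By \eqref{eq:ville} and a union bound over starting points, with probability at least $1-Te^{-y}$,
\begin{equation}\label{eq:z1}
Z(P)\le3y/\eta_k\quad\text{for every interval }P\subseteq[t_0,T].
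\end{equation}
Next, given the history before $P_r$, the mean of $\exp\big(\frac{\eta_k}3(Z(P_r)-3c_k)_+\big)$ is at most $1+e^{-D}\le1+1/T$. The product over all pieces thus has mean at most $e$. So with probability at least $1-e^{-y}$,
\begin{equation}\label{eq:z2}
\sum_r\big(Z(P_r)-3c_k\big)_+\le3(y+1)/\eta_k.
\end{equation}
There are at most $J\le T$ epochs. Hence \eqref{eq:z1}, \eqref{eq:z2} and the conclusion of Lemma~\ref{lem:count} hold in all of them with probability at least $1-3e^{-\psi}$. We work on this event.

The true epoch $k$ consists of whole pieces $P_1,\dots,P_{n_k}$ and at most two fragments of pieces. We bound them as follows.
\begin{itemize}
\item For a fragment, we use Lemma~\ref{lem:tracker} and \eqref{eq:z1}.
\item For a whole piece with $h_P\le1$, we use Lemma~\ref{lem:cover}.
\item For a whole piece with $h_P>1$, Lemma~\ref{lem:tracker} gives $\trho(P)\le5c_k+22\eta_kd|P|+(Z(P)-3c_k)_+$.
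\end{itemize}
Add these bounds and apply \eqref{eq:z2} and Lemma~\ref{lem:count}. With $F^{(k)}=\sum_{r\le n_k}F_{P_r}$, we get
\[
\sum_{t\text{ in epoch }k}\trho_t-22b_k\le32Jc_mn_k+Cc_k\big(F^{(k)}+y\big).
\]
If $k\ge1$, the earnings are below $200Jb_k$ before the last period of the epoch. So $(F^{(k)}-1)c_m\le200Jb_k$, and therefore $c_kF^{(k)}\le c_k+200J\,dTD/c_m$. If $k=0$, we use $c_0F^{(0)}\le c_mn_0$.

Now sum over the epochs. We have $\sum_kn_k\le S+T/L_m$ and $Jc_mT/L_m=50\,dTD/c_m$. Also $\sum_kc_k\le2c_*$. By \eqref{eq:ident},
\begin{equation}\label{eq:second}
\mathcal E\le C\Big(JSc_m+\frac{J^2dTD}{c_m}+B\ln T+\frac{dTD}B\psi\Big).
\end{equation}

It remains to choose $m$. Let $\gamma=\sqrt{JdTD/S}$.
\begin{itemize}
\item If $\psi\ge S$, then Lemma~\ref{lem:ledger} and \eqref{eq:first} give the bound of the theorem.
\item If $\gamma\ge c_*$, they give it as well, because $Sc_*\le\sqrt{JSdTD}$.
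\item If $\gamma<c_0=100dD$, then $\sqrt{JSdTD}=JdTD/\gamma>T/100$, and the bound is trivial.
\item Otherwise $\psi<S$, and some $m<J$ has $c_m\le\gamma<2c_m$. The first two terms in \eqref{eq:second} add up to at most $3J^{3/2}\sqrt{SdTD}$. Lemma~\ref{lem:ledger} and \eqref{eq:second} give the bound.
\end{itemize}
In each case the failure probability is at most $5e^{-\psi}$. Replacing $\psi$ by $\psi+2\le3\psi$ completes the proof.\qed

\section{Proofs of the Remaining Results}

\noindent\textbf{Proof of Theorem~\ref{thm:mab}.} If $K>T$, the claim follows from $R_S\le2T$. So let $K\le T$. The policy works in phases $l=0,1,\dots$ of length $T_l=2^l$. It plays arbitrarily if $T_l<3$. Otherwise it runs Algorithm 2 afresh with horizon $T_l$ and parameter $B_l=D_l\sqrt{KT_l}$, where $D_l=\lceil\ln(KT_l)\rceil$.

Period $T$ lies in phase $n=\lfloor\log_2T\rfloor$. Set $\theta_t=0$ for $t>T$, which completes that phase without changing the regret. For $l\le n$ we have $D_l\le C\ln T$. By Theorem~\ref{thm:upper}, for $\psi_l\ge1$, the regret of phase $l$ against benchmarks with at most $S$ segments is at most
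\[
C\sqrt{SKT_l}\,\ln^2T+C\sqrt{KT_l}\,\psi_l
\]
with probability at least $1-e^{-\psi_l}$. Given $\psi>0$, take $\psi_l=\psi+n-l+1$. The failure probabilities add up to at most $e^{-\psi}$. The bounds add up to at most $C\sqrt{SKT}\ln^2T+C\sqrt{KT}\,\psi$.\qed

\medskip\noindent\textbf{Proof of Corollary~\ref{cor:price}.} We have $H\ge4$. By monotonicity, the number $B$ in Theorem~\ref{thm:lower} is at most $A\sqrt{2KTH}$. That theorem and $KH^3\le T$ give
\[
Q^\pi(H,H)\ge\frac1C\Big(T\wedge\frac{KTH^2}B\Big)\ge\frac{H^{3/2}\sqrt{KT}}{CA}.
\]
On the other hand $Q^\pi(H,H)\le AH\sqrt{2KT}$. Hence $A^2\ge\sqrt H/C$.\qed

\medskip\noindent\textbf{Proof of Corollary~\ref{cor:pareto}.} With $B$ as in Theorem~\ref{thm:lower}, use the parameter $B\sqrt{D/\ln N}\ge\sqrt{KTD}$. We have $1\le D/\ln N\le C\ln T$. So each term in Theorem~\ref{thm:upper} is at most $C\ln^2T$ times the corresponding term in \eqref{eq:frontier}. Also $R_S\le2T$.\qed

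\medskip\noindent\textbf{Proof of Corollary~\ref{cor:reactive}.} For the first part, run the policy on every listed sequence with the same randomization and the same noise. The reactive run coincides with the run on the sequence that it realizes. Apply Theorem~\ref{thm:upper} with $\psi+\kappa$ to each sequence and take a union bound.

For the second part, Lemma~\ref{lem:ledger} and \eqref{eq:first} hold in a reactive environment for each fixed benchmark. There are at most $(NT)^S\le e^{SD}$ benchmarks with at most $S$ segments. Apply both bounds with $\psi+SD+2$ and take a union bound.\qed

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:linear}.} Take a $(1/T)$-net $\vartheta_1,\dots,\vartheta_N$ of the unit ball with $N=(3T)^d$ points, allowing repetitions. Expert $i$ proposes a maximizer of $\vartheta_i^\top a$ over $\mathcal A_t$. The expert nearest to $\theta_t$ loses at most $2/T$ in period $t$, so $R\le R_S+2$.

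Here $d\le D\le Cd\ln T$. Run Algorithm 2 with $B=\sqrt{dTD}$. Then $dT/B\le\sqrt T$ and $dTD/B=B\le Cd\sqrt{T\ln T}$. Theorem~\ref{thm:upper} gives the claim.\qed

\end{document}
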